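# Gradient Flow Finds ρ-Set Circuits on Large Symmetric Groups, Given the Standard Irrep

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks trained to multiply permutations have been observed to build *ρ-set circuits*: their hidden weights gather on a small orbit of an irreducible representation ρ, so that the neurons become constant on cosets. We prove that training can create this structure from a random start. We take $S_n$ with $n$ large and fix the embedding to be the orbit of a Gaussian vector in the standard irrep. Unit-norm hidden weights and the unembedding are trained together by gradient flow on cross-entropy, with enough weight decay on the unembedding to keep the logits small. The training set is a random part of the multiplication table and may have as few as $|S_n|^{1+\varepsilon}$ entries. With high probability, a $1-o(1)$ fraction of the neurons land *exactly* on a ρ-set in finite time and stay there. An explicit rule gives each destination from the initial weights. At width $5n^2\log n$, these neurons by themselves classify every input correctly.

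## 1 Introduction

Three descriptions have been given of one-hidden-layer ReLU networks trained on the operation of a finite group. Chughtai et al. (2023) found that each neuron lies in one irreducible representation. Stander et al. (2024) found that neurons are constant on cosets. Wu et al. (2025) connected the two: inside an irrep ρ, the weight vectors cluster on a small finite orbit, which they call a ρ-set. For the standard irrep of $S_n$, the clusters are the $n$ vertices of a simplex.

This last observation calls for an explanation. A random vector has an orbit of size $n!$, and the initialization gives no preference to the few vectors whose orbit has size $n$. Existing analyses of training on nonabelian groups use quadratic activations. They explain why a neuron chooses one irrep, but their single-neuron objectives are invariant under rotations of that irrep, and so cannot single out a finite set of directions.

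We show that the ReLU does single them out, and we follow the trajectory from initialization to its endpoint. Our setting takes the embedding as given and keeps the logits small, so that neurons barely interact (Section 3.2). Within that setting, for large $n$, we make the following contributions.

- We prove that gradient flow from a rotation-invariant initialization carries almost all neurons exactly onto a ρ-set, with the unembedding that Wu et al. observed (Theorem 4.1). We also say which vertices each neuron will reach.
- We show that these neurons form a perfectly accurate network at width $5n^2\log n$. At width proportional to $n^2$, a constant fraction of the circuit is missing (Corollary 4.2).
- We identify the mechanism (Section 5). A ReLU neuron approximately minimizes the mean distance from one of its weight vectors to the orbit of the other. A cubic invariant of $S_n$ breaks the rotational symmetry, and the kink of the ReLU makes convergence exact.

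## 2 Related work

**Theory of group-operation networks.** Morwani et al. (2024) characterize maximum-margin quadratic networks, and Marchetti et al. (2026) study stepwise learning of irreps for sequential composition. The closest result is that of He et al. (2026). For quadratic activation, they show that projected gradient flow in a small-logit regime sends each neuron to a single irrep with aligned rank-one coefficients. We use unit-norm weights and small logits as they do. They learn the irrep, which we fix. We treat the ReLU and determine where *within* the irrep a neuron goes. We know of no earlier proof that ρ-sets or coset concentration arise by training from a random initialization.

**Localization and symmetry breaking.** That higher moments drive a weight vector toward one coordinate is the principle of independent component analysis and the tensor power method (Anandkumar et al., 2014). Ingrosso & Goldt (2022) and Lufkin et al. (2024) use it to explain localized receptive fields for non-Gaussian inputs. Here the inputs are nearly Gaussian, and the relevant moment comes from the labels. The cubic invariant of the standard irrep is familiar in equivariant bifurcation theory (Arjevani & Field, 2021).

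**Techniques.** Solving many coupled equations through one Möbius transformation goes back at least to Watanabe & Strogatz (1994). Finite convergence to sharp optima is classical (Burke & Ferris, 1993). Our convolution estimate is the quasirandomness argument of Gowers (2008).

## 3 Preliminaries

### 3.1 Mathematical background

Let $G=S_n$ act on $\mathbb R^n$ by $(xv)_i=v_{x^{-1}(i)}$. The standard irrep ρ is the restriction of this action to $W=\{v:\sum_i v_i=0\}$. Let $\mathbb S$ be the unit sphere of $W$. For $b\in\mathbb S$, let $\Pi_b$ be the orthogonal projection onto $W\cap b^\perp$. Write $p_k(b)=\sum_i b_i^k$.

A *ρ-set* is a finite subset of $W$ that ρ permutes. The two that concern us are the simplex
$$\mathcal B=\{q_1,\dots,q_n\},\qquad q_i=\sqrt{\tfrac n{n-1}}\,\big(e_i-\tfrac1n\mathbf 1\big),$$
and its negative. The *ρ-set circuit* of Wu et al., with projection vector $a$, is
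$$-\sum_{b,c\in\mathcal B} b^\top\rho(z)c\;\operatorname{ReLU}\big[b^\top\rho(x)a-a^\top\rho(y)c\big].\tag{1}$$

### 3.2 Task, architecture and training

The task is to predict $xy$ from $x,y\in G$. Let $a$ be a standard Gaussian vector in $W$. We fix the left and right embeddings to be $xa$ and $-y^{-1}a$, and use no biases. The logits are
$$f(z\mid x,y)=\sum_{k=1}^m u_k(z)\operatorname{ReLU}\big[b_k^\top\rho(x)a-a^\top\rho(y)c_k\big].$$
The hidden weights $b_k,c_k$ start independent and uniform on $\mathbb S$. The unembeddings $u_k:G\to\mathbb R$ are unconstrained and start at zero.

The training set $\mathcal T$ contains each pair $(x,y)$ independently with probability $p_{\rm tr}$. The loss is
$$\mathcal L=\frac1{|\mathcal T|}\sum_{(x,y)\in\mathcal T}\Big[\log\sum_z e^{f(z\mid x,y)}-f(xy\mid x,y)\Big]+\frac\lambda2\sum_{k,z}u_k(z)^2 .$$
All trainable weights move simultaneously:
$$\dot u_k=-\nabla_{u_k}\mathcal L,\qquad \dot b_k=-\Pi_{b_k}\nabla_{b_k}\mathcal L,\qquad \dot c_k=-\Pi_{c_k}\nabla_{c_k}\mathcal L .$$
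A *solution* is an absolutely continuous path that satisfies these equations at almost every time, for some choice of $\operatorname{ReLU}'(0)\in[0,1]$ for each neuron and example. Solutions exist by the standard theory of differential inclusions. Our results hold for all of them.

## 4 Learning ρ-sets by gradient flow

### 4.1 The destination of a neuron

Define the *type* $(\sigma,i,j)$ of a pair $(b,c)\in\mathbb S^2$ by
$$\sigma=\operatorname{sign}\big(p_3(b)+p_3(c)\big),\qquad i=\arg\max_l\sigma b_l,\qquad j=\arg\max_l\sigma c_l .$$
Definition A.3 gives an explicit set $\mathcal G\subset\mathbb S^2$ of measure $1-o(1)$, which depends only on $n$. Call a neuron *good* if its initial hidden weights lie in $\mathcal G$.

**Theorem 4.1.** *Fix $\varepsilon>0$. In the setting of Section 3.2, let $n\to\infty$ with*
$$p_{\rm tr}\ge|G|^{-1+\varepsilon},\qquad \lambda\ge|G|^{-1/2+\varepsilon},\qquad m\le n^{10}.$$
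*With probability $1-o(1)$, a $1-o(1)$ fraction of the neurons are good, and every solution has the following property. If neuron $k$ is good and has initial type $(\sigma,i,j)$, then for all $t\ge T:=C\lambda|G|n^2\log n$ and all $z\in G$,*
$$\boxed{\,b_k=\sigma q_i,\qquad c_k=\sigma q_j,\qquad \lambda|G|\,u_k(z)=-\kappa\, b_k^\top\rho(z)c_k+O(e^{-n}).\,}$$
*Here $C$ is an absolute constant, and $\kappa=\pi^{-1/2}+o(1)$ depends only on $a$.*

Any fixed training fraction and any fixed positive weight decay are covered once $n$ is large. The first two equalities are exact, although the training set need not have any symmetry.

### 4.2 The assembled circuit

**Corollary 4.2.** *Under the same assumptions, each of the following holds with probability $1-o(1)$, for all $t\ge T$.*

1. *If $m\ge5n^2\log n$, the subnetwork of good neurons has its unique largest logit at $z=xy$, for every $x,y\in G$.*
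2. *If $m/(n^2\log n)\to\infty$, each of the $2n^2$ types is taken by $(1+o(1))m/(2n^2)$ good neurons. These neurons therefore form the circuits (1) for $\mathcal B$ and $-\mathcal B$, with coefficients equal up to a factor $1+o(1)$.*
3. *If $m/n^2\to\vartheta\in(0,\infty)$, then for a fraction $e^{-\vartheta}+o(1)$ of the pairs $(i,j)$, no neuron has hidden weights $\pm(q_i,q_j)$.*

## 5 Why ρ-sets emerge

On the inputs with label $xy=z$, the preactivation of a neuron $(b,c)$ is $\langle b-zc,xa\rangle$. Let $s$ be a uniformly random rearrangement of $a$, and put
$$N(v)=\sqrt{2\pi}\;\mathbb E\operatorname{ReLU}\langle v,s\rangle=\sqrt{\pi/2}\;\mathbb E|\langle v,s\rangle| .$$
The unembedding quickly learns the centered mean activation of each class. The hidden weights then ascend
$$J(b,c)=2n\operatorname{Var}_z N(b-zc)$$
(Appendix B).

The function $N$ is close to the Euclidean norm, and
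$$\operatorname{Var}_z|b-zc|=2-\big(\mathbb E_z|b-zc|\big)^2 .$$
**So the neuron approximately minimizes the mean distance from $b$ to the orbit of $c$.** A quadratic activation would give $\operatorname{Var}_z|b-zc|^2=4/(n-1)$ instead, which does not depend on $b$ or $c$.

Let $h(x)=2-2\sqrt{1-x}$. Until the neuron is very near its destination, Appendix C shows that
$$J(b,c)\approx\sum_{i,j}h(b_ic_j)^2=1+\tfrac12p_3(b)p_3(c)+\tfrac5{16}p_4(b)p_4(c)+\cdots .$$
Our bound on the error is about $n^{-1/2}$, whereas the cubic term starts at about $n^{-2}$. The approximation is still sufficient, because the error is symmetric and even, and all its derivatives are small too.

The trajectory then has five stages (Appendices D and E).

1. The skewnesses $p_3(b)$ and $p_3(c)$ amplify each other and take the common sign $\sigma$.
2. The coordinates follow a Riccati equation, and one coordinate of $b$ or $c$ separates from the rest.
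3. The other vector catches up.
4. Both large coordinates grow to nearly $1$.
5. Near $\sigma(q_i,q_j)$, the $(n-1)!$ labels with $z(j)=i$ all have $b-zc\approx0$. The corner of $N$ at the origin pulls the neuron in at a speed bounded away from zero.

## 6 Revisiting previous explanations: cosets and irreps

**Coset concentration.** Irrep sparsity does not imply coset concentration for an arbitrary function, as Wu et al. point out. In our setting, training supplies the implication. The left preactivation starts irrep sparse and almost surely injective. For a good neuron it ends as a multiple of $a_{x^{-1}(i)}$, which is constant on the cosets of a point stabilizer.

**Incomplete circuits.** Wu et al. call a model ρ-bad if its circuit misses some pairs. Corollary 4.2 shows that this can result from coupon collecting alone, even when almost every neuron converges perfectly.

**The order of irreps.** They also note that irreps with small ρ-sets are learned more often, regardless of dimension. The mean-distance objective is consistent with this. For $S_5$, consider the sign, standard, six-point and sign-standard irreps, of dimensions $1,4,5,4$. On their ρ-sets of sizes $2,5,6,10$, the quantity $\operatorname{Var}_z|b-\rho(z)b|$ equals $1$, $2/5$, $1/3$ and about $0.251$. This is a consistency check only. We prove nothing about competition between irreps.

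## 7 Discussion

**What is assumed.** The fixed embedding builds in two observations of the earlier papers: the choice of irrep and the common vector $a$. The ρ-set, the agreement of the left and right ρ-sets, and the form of the unembedding are learned. Training the embedding as well remains open.

**What is not covered.** The theorem is asymptotic and does not apply to the experiments on $S_5$. Our logits stay small, so we say nothing about the regime of small loss, where neurons interact. Finally, we do not control the $o(1)$ fraction of neurons that are not good. The accuracy statement concerns the network with those neurons removed.

## 8 Conclusion

For large symmetric groups with a fixed standard-irrep embedding and small logits, the ρ-set circuit is a provable outcome of gradient flow. Its discrete structure comes from the ReLU, and the place that each good neuron takes in it can be read off before training.

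## A Conventions and typical samples

Throughout, $n$ is large and
$$L=\log n,\qquad \Lambda=e^{L^{2/3}},\qquad r_0=e^{-\sqrt L},\qquad \eta=e^{-n^{0.9}} .$$
We write $A\lesssim B$ for $|A|=O(B)$, and $A\asymp B$ for positive quantities of the same order. We write $A\prec B$, or $A=O_\prec(B)$, if for every $\delta>0$ we have $|A|\le n^\delta B$ uniformly for large $n$. Powers of vectors are entrywise, $z$ is uniform in $G$, and $Z$ is standard normal. Let $d(g)$ be the 2-Wasserstein distance between the empirical law of the entries of $g$ and the law of $Z$.

We use six standard facts.

- **(F1)** For $F:G\to\mathbb R$ and a uniform transposition $\tau$, $\operatorname{Var}F\le\frac n4\mathbb E(F(\tau z)-F(z))^2$ (Diaconis & Shahshahani, 1981).
- **(F2)** If transpositions change $F$ by at most $D$, then $\Pr(|F-\mathbb EF|>tD\sqrt n)\le2e^{-t^2/C}$ (Maurey, 1979).
- **(F3)** $\Pr(|\langle w,s\rangle|>t|w||a|_\infty)\le4e^{-t^2/8}$. The entries of $s$ are centered and negatively associated (Joag-Dev & Proschan, 1983), so Hoeffding's bound applies to the positive and negative parts of $w$.
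- **(F4)** For $F*F'(z)=\mathbb E_xF(x)F'(x^{-1}z)$,
$$\operatorname{Var}(F*F')\le\frac{\mathbb EF^2\;\mathbb EF'^2}{n-1}+\mathbb E[F\operatorname{sgn}]^2\,\mathbb E[F'\operatorname{sgn}]^2 .$$
This follows from Plancherel's formula, because all irreps other than the trivial and sign irreps have dimension at least $n-1$.
- **(F5)** On a cube of side $\ell$ and fixed dimension, for $k<M$,
$$\max|\partial^kF|\lesssim\ell^{-k}\max|F|+\ell^{M-k}\max|\partial^MF| .$$
This follows from Taylor's theorem and equivalence of norms on polynomials. Take $\ell=n^{-\delta}$ and $M$ large. If $F\prec n^{-1/2}$ and derivatives of every fixed order are $\prec1$, then those derivatives are in fact $\prec n^{-1/2}$.
- **(F6)** For a standard Gaussian $g\in\mathbb R^n$, $\mathbb E\,d(g)^2\lesssim(\log\log n)/n$ (Bobkov & Ledoux, 2019).

**Lemma A.1.** *There is $c_0>0$ such that, with probability $1-o(1)$:*

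1. *$|a|_\infty\le L$, $d(a)\le L/\sqrt n$, and any two entries of $a$ differ by at least $n^{-3}$.*
2. *Every interval of length $n^{-1/2}$ contains at most $\sqrt n$ entries of $a$.*
3. *For each $|\omega|\le e^{n^{0.95}}$, at least a fraction $c_0$ of the pairs $(k,l)$ satisfy $\sin^2(\omega(a_k-a_l))\ge c_0\min(\omega^2,1)$.*

*Proof.* The vector $a$ is a Gaussian sample minus its mean. Items 1 and 2 follow from (F6), Chernoff's bound and union bounds. For item 3 with $|\omega|\le1$, use the pairs with $1\le|a_k-a_l|\le2$. For $|\omega|>1$, Hoeffding's inequality on a net of size $e^{o(n)}$ gives $|\frac1n\sum_ke^{2i\omega a_k}|\le\frac12$. The average of the squared sines is then at least $3/8$. ∎

Fix such an $a$ from now on.

**Lemma A.2.** *For $v\in W$, $N(v)-|v|\prec n^{-1/2}|v|$. Every subgradient $\xi\in\partial N(v)$ has $|\xi|\le1+o(1)$, and $|\xi-v/|v||=o(1)$ if $v\ne0$.*

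*Proof.* Let $g$ be standard Gaussian in $\mathbb R^n$, and let $s$ be $a$ arranged in the same order as $g$. Then $s$ is a uniform rearrangement and $s-g$ is exchangeable. Hence
$$\mathbb E\langle v,s-g\rangle^2\le\frac{|v|^2\,\mathbb E|s-g|^2}{n-1}\prec\frac{|v|^2}n ,$$
which proves the first claim. The others follow from $\xi\in W$, $|\xi|^2\le N(\xi)$ and $\langle\xi,v\rangle=N(v)$. ∎

**Definition A.3.** The set $\mathcal G$ consists of the pairs $(b,c)$ with $|p_3(b)+p_3(c)|\ge1/(nL)$ such that each of the four vectors $g=\pm\sqrt n\,b,\pm\sqrt n\,c$, sorted decreasingly, satisfies
$$1.4\sqrt L\le g_1\le1.5\sqrt L,\qquad g_1-g_2\ge1/L,\qquad d(g)\le L/\sqrt n .$$

This set has measure $1-o(1)$. Indeed, $np_3(b)$ converges in law to $\mathcal N(0,6)$. The largest of $n$ Gaussians is about $\sqrt{2L}$, and $\sqrt{2L}$ times the top gap converges to an exponential law. The last condition follows from (F6).

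The conditions imply that every fixed empirical moment of $g$ is within $O_\prec(n^{-1/2})$ of the Gaussian moment. They also imply that at most $n^{0.8}$ entries exceed $g_1/2-1$.

## B Reduction to one neuron

**Lemma B.1.** *With probability $1-o(1)$ over $\mathcal T$, every neuron $(u,b,c)$ of every solution satisfies*
$$\lambda|G|\,u(z)=\frac{1-e^{-\lambda t}}{\sqrt{2\pi}}\Big[N(b-zc)-\mathbb E_{z'}N(b-z'c)+O(e^{-n})\Big].\tag{2}$$
*In the time variable $dt'=(1-e^{-\lambda t})\,dt/(8\pi n\lambda|G|)$, at almost every time there are $\xi_z\in\partial N(b-zc)$ with*
$$\begin{aligned}\dot b&=\Pi_b\big[4n\operatorname{Cov}_z(N(b-zc),\,\xi_z)+O(e^{-n})\big],\\ \dot c&=\Pi_c\big[-4n\operatorname{Cov}_z(N(b-zc),\,z^{-1}\xi_z)+O(e^{-n})\big].\end{aligned}\tag{3}$$

*Proof.* Call a quantity negligible if it is at most $n^{O(1)}e^{-2n}$.

Consider the sets $A\subseteq G$ obtained by requiring $xa$ to lie in two open or closed affine half-spaces. There are $|G|^{O(n)}$ of them. Since $p_{\rm tr}|G|\ge|G|^\varepsilon$, Chernoff's bound gives, for all such $A$ and all $z$ simultaneously,
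$$\#\{x\in A:(x,x^{-1}z)\in\mathcal T\}=p_{\rm tr}\big(|A|\pm e^{-2n}|G|\big).$$
In particular, all labels have the same frequency up to a negligible relative error.

Let $\hat N_z$ be defined like $N$, but averaged over the training inputs with label $z$. Integration over level sets shows that $\hat N_z-N$ is negligible on bounded sets. It shows the same for the directional derivatives in unit directions $w$, which are averages of
$$\langle w,s\rangle1_{\langle v,s\rangle>0}+\langle w,s\rangle_+1_{\langle v,s\rangle=0}.$$
Directional derivatives are the support functions of subdifferentials. So $\partial\hat N_z(v)$ and $\partial N(v)$ are at negligible Hausdorff distance, uniformly in $v$.

Put $U=\lambda|G|u$ and $\Phi(z)=(N(b-zc)-\mathbb E_{z'}N(b-z'c))/\sqrt{2\pi}$. All activations are at most $n$. While $|U|_\infty\le2n$ for all neurons, the logits are negligible, and
$$\dot U=\lambda(-U+\Phi+\text{negligible}).$$
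Since $|\Phi|\le n$, the bound on $U$ persists forever.

It follows that $b$, $c$ and $\Phi$ move at speed at most $n^{O(1)}/(\lambda|G|)$. Solving the linear equation for $U$ gives (2), because the lag contributes at most $(1-e^{-\lambda t})n^{O(1)}/(\lambda^2|G|)$.

Finally, $-\sqrt{2\pi}\,\lambda|G|\,\nabla_b\mathcal L$ equals $\operatorname{Cov}_z(U(z),\hat\xi_z)$ for some $\hat\xi_z\in\partial\hat N_z(b-zc)$, up to a negligible multiple of $|U|_\infty$. For $c$, replace $\hat\xi_z$ by $-z^{-1}\hat\xi_z$. Substituting the formula for $U$, whose error is negligible, gives (3). ∎

In Appendices C–E, time means $t'$. The system (3) is invariant under separate permutations of $b$ and $c$, under $(b,c)\mapsto(-b,-c)$, and under exchanging $b$ and $c$.

## C The effective potential

Call $(b,c)\in\mathbb S^2$ *admissible* if each vector has at most two entries larger than $\Lambda/\sqrt n$ in absolute value, and the squares of all remaining entries of $b$ and $c$ sum to at least $1/\Lambda$. Let $\mathcal A_K\subset\mathbb R^{2n}$ consist of the pairs obtained from admissible ones by resetting at most $K$ entries to values in $[-K,K]$.

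We say that a function *has derivatives $\prec\delta$* if, for each fixed $K$, its partial derivatives of each fixed order, including zero, are $\prec\delta$ on $\mathcal A_K$. Define
$$N_\eta(v)=\sqrt{\pi/2}\;\mathbb E|\langle v,s\rangle+\eta Z|,\qquad J_\eta=2n\operatorname{Var}_zN_\eta(b-zc),$$
$$V=\nu\sum_{i,j}h(b_ic_j/\nu)^2,\qquad \nu=\tfrac12(|b|^2+|c|^2).$$
Note that $h^2=4h-4x$. Therefore
$$H(x):=h(x)^2-x^2=\tfrac12x^3+\tfrac5{16}x^4+\cdots$$
has nonnegative coefficients, and $|H(x)|\le3|x|^3$ on $[-1,1]$.

**Proposition C.1.** *The functions $J_\eta$ and $V$ have derivatives $\prec1$, and $R=J_\eta-V$ has derivatives $\prec n^{-1/2}$. At admissible pairs, (3) implies*
$$\dot b=\Pi_b\big[\nabla_bJ_\eta+O(e^{-n^{0.8}})\big],\tag{4}$$
*and likewise for $c$.*

*Proof.* **Step 1: most differences are spread.** Call a vector $v$ of bounded norm *spread* if there are $n/\Lambda^5-O(1)$ disjoint pairs $\{i,j\}$ with $|v_i-v_j|\ge1/(\Lambda\sqrt n)$. This property survives bounded changes to boundedly many entries.

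Take an admissible pair. By symmetry, suppose the small entries of $b$ have squared mass at least $1/(2\Lambda)$. Then at least $n/(8\Lambda^3)$ of them have one sign and size at least $1/(2\sqrt{\Lambda n})$. Since $\sum_i b_i=0$, at least $n/(17\Lambda^{4.5})$ entries have the other sign. Pair up entries of these two kinds.

Condition on the unordered values of $zc$ on each pair. Independently for each pair, with probability at least $1/2$, the vector $v=b-zc$ has $|v_i-v_j|\ge|b_i-b_j|$. So on $\mathcal A_K$, the vector $b-zc$ is spread except with probability $e^{-n/\Lambda^5}$.

**Step 2: smoothness at spread vectors.** Let $v$ be spread and let $s^I$ be a monomial of fixed degree. Choose $\lfloor n/(2\Lambda^5)\rfloor$ of the pairs, avoiding $I$. Averaging over the order of the two entries of $s$ in each pair gives
$$\big|\mathbb E\,s^Ie^{i\omega\langle v,s\rangle}\big|\le L^{|I|}\,\mathbb E\prod_{\{k,l\}}\Big|\cos\frac{\omega(v_k-v_l)(s_k-s_l)}2\Big| .$$
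Reveal the pairs one at a time. Only $o(n)$ entries of $a$ are ever used, so Lemma A.1(3) applies to each conditional law, with fraction $c_0/2$. For $|\omega|\le\eta^{-2}$, the right side is therefore at most
$$L^{|I|}\exp\big(-\min(\omega^2,n)/\Lambda^8\big).$$

For $|I|\ge2$, Fourier inversion now gives
$$|\partial^IN_\eta(v)|\lesssim\int|\omega|^{|I|-2}\,\big|\mathbb E\,s^Ie^{i\omega\langle v,s\rangle}\big|\,e^{-\eta^2\omega^2/2}\,d\omega\prec1 .$$
Orders zero and one are immediate.

The same estimate shows that the density of $\langle v,s\rangle+\eta Z$ is $\prec1$. Hence $\Pr(|\langle v,s\rangle|\le\sqrt\eta)\prec\sqrt\eta$, and every element of $\partial N(v)$ is within $n\sqrt\eta$ of $\nabla N_\eta(v)$. Together with Step 1, this proves (4).

Let $M(v)=(|v^\circ|^2+\eta^2)^{1/2}$, where $v^\circ$ is the projection of $v$ onto $W$. At spread vectors $|v^\circ|\ge\Lambda^{-4}$, so the derivatives of $M$ are $\prec1$ there. By Lemma A.2 and (F5), the derivatives of $N_\eta-M$ are $\prec n^{-1/2}$ at spread vectors.

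**Step 3: variances.** Let $(F,\delta)$ be one of $(N_\eta,1)$, $(M,1)$ and $(N_\eta-M,n^{-1/2})$. Differentiate $F(b-zc)$ a fixed number of times, in entries $I$ of $b$ and entries $I'$ of $c$. We claim that the result has variance $\prec\delta^2/n$ over $z$.

Apply (F1) with $\tau=(k\;l)$. Put $\Delta b=b_k-b_l$ and $\Delta c=(zc)_k-(zc)_l$. The exceptional $z$ of Step 1 can be ignored, because the derivatives are always at most $\eta^{-O(1)}$. There are four cases.

- If $\{k,l\}$ misses both $I$ and $zI'$, the derivative is symmetric in $v_k,v_l$. With their sum fixed, it is an even function of $v_k-v_l$, which changes from $\Delta b-\Delta c$ to $\Delta b+\Delta c$. The change is $\prec\delta|\Delta b\,\Delta c|$.
- If $\{k,l\}$ meets only $I$, the change is $\prec\delta|\Delta c|$.
- If it meets only $zI'$, use $F(b-\tau zc)=F(\tau b-zc)$. The change is $\prec\delta|\Delta b|$.
- If it meets both, the change is $\prec\delta$.

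The pairs $(k,l)$ and $(z^{-1}k,z^{-1}l)$ are independent and uniform. Each meets a given bounded set with probability $O(1/n)$, and $\mathbb E\Delta b^2,\mathbb E\Delta c^2\lesssim1/n$. So the mean square change is $\prec\delta^2/n^2$, which proves the claim.

Put $J_0=2n\operatorname{Var}_zM(b-zc)$. By Leibniz's rule and Cauchy–Schwarz, $J_\eta$ and $J_0$ have derivatives $\prec1$. Likewise,
$$J_\eta-J_0=2n\operatorname{Cov}_z(N_\eta-M,\,N_\eta+M)$$
has derivatives $\prec n^{-1/2}$.

**Step 4: comparison with $V$.** On $\mathcal A_K$, both $\nu$ and every $1-b_ic_j/\nu$ are $\gtrsim1/\Lambda$. Each term of $V$ is thus $b_i^2c_j^2$ times a function with derivatives $\prec1$. So $V$ has derivatives $\prec1$, and $|\nabla V|\prec1$.

By (F5), it remains to prove that $J_0-V\prec n^{-1/2}$. Centering $b$ and $c$ moves them by $O(n^{-1/2})$ and leaves $J_0$ unchanged, so assume they are centered. With $X=\langle b,zc\rangle/\nu$,
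$$J_0=n\nu\operatorname{Var}h(X)+O(n\eta),\qquad \mathbb EX^2=\frac{|b|^2|c|^2}{\nu^2(n-1)},\qquad \mathbb Eh(X)=\tfrac14\mathbb Eh(X)^2\prec\frac1n .$$
It therefore suffices to show that
$$n\,\mathbb EH(X)=\sum_{i,j}H(b_ic_j/\nu)+O_\prec(n^{-1/2}).$$

Call an entry large if its absolute value exceeds $2\Lambda/\sqrt n$. There are $O(1)$ large entries. By (F2), the terms of $X$ involving a small entry sum to $O_\prec(n^{-1/2})$, except with probability $n^{-10}$.

The event that $z$ matches no two large entries thus contributes $O_\prec(n^{-1/2})$ to the left side. The event that it matches exactly one given large pair $(i,j)$ has probability $1/n+O(n^{-2})$, and contributes $H(b_ic_j/\nu)+O_\prec(n^{-1/2})$. Two or more matches have probability $O(n^{-2})$. On the right side, the terms involving a small entry sum to $O_\prec(n^{-1/2})$, since $|H(x)|\le3|x|^3$. ∎

The next lemma uses symmetry to turn these bounds into information about single coordinates.

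**Lemma C.2.** *Let $F(b,c)$ be symmetric in the entries of each vector, with derivatives $\prec\delta$. The divided differences $F[i_1,\dots,i_k]$ of the data $b_i\mapsto\partial_{b_i}F$ extend to smooth functions with derivatives $\prec\delta$. For each fixed $k$, at admissible pairs,*
$$\partial_{b_i}F=\sum_{l<k}\alpha_lb_i^l+O_\prec\big(\delta(|b_i|+n^{-1/2})^k\big),$$
*where the $\alpha_l(b,c)$ are symmetric and have derivatives $\prec\delta$. If $F$ is even under $(b,c)\mapsto(-b,-c)$ and $k\ge3$, then $\alpha_2$ is odd.*

*Proof.* By symmetry, exchanging the values of $b_i$ and $b_j$ turns $F[\dots,i]$ into $F[\dots,j]$. So $F[\dots,i,j]$ is the average of $(\partial_{b_i}-\partial_{b_j})F[\dots,i]$ along the segment that makes this exchange. Induction gives the first claim.

Now write Newton's interpolation formula for $\partial_{b_i}F$ at the nodes $b_{i_1},\dots,b_{i_k}$. Its remainder is $\prec\delta\prod_l|b_i-b_{i_l}|$. Average over all tuples of distinct indices, using $\frac1n\sum_j|b_j|\le n^{-1/2}$. For the parity claim, note that if $F$ is even, negating $(b,c)$ negates both the nodes and the data. ∎

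## D From initialization to a neighborhood of the ρ-set

By the symmetries of (3), assume that the neuron is good and has type $(+,1,1)$. Put
$$\beta=b_1,\qquad\gamma=c_1,\qquad\mu=p_3(b),\qquad\mu'=p_3(c),\qquad\theta=n^{-1/20}.$$

**Proposition D.1.** *At some time $O(nL)$, we have $\beta,\gamma>0$ and $2-\beta^2-\gamma^2=r_0^2$.*

Call a pair *simple* if $\beta,\gamma\ge0$, if $2-\beta^2-\gamma^2\ge r_0^2$, and if $|b_i|,|c_i|\le L^4/\sqrt n$ for all $i\ge2$. Simple pairs are admissible. Each stage below is a continuity argument: we assume certain bounds up to the first time one of them fails, and derive strictly stronger ones.

### D.1 The equation of motion

Write $b^\downarrow$ for the decreasing rearrangement of $b$, and measure asymmetry by
$$A=|b^\downarrow-(-b)^\downarrow|+|c^\downarrow-(-c)^\downarrow|\le4 .$$

**Lemma D.2.** *At simple pairs with $\beta\gamma\le1/2$,*
$$\dot b=\Pi_b(Pb^2+Qb^3+\zeta),\qquad P=\tfrac32\mu'+\alpha,\tag{5}$$
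*where, with $\chi=n^{-1/2}+\gamma^4$,*
$$\alpha\prec n^{-1/2}A\,(n^{-1/2}+\beta^2+\gamma^2),\qquad Q\prec\chi,\qquad\zeta_i\prec\chi(|b_i|+n^{-1/2})^4 .$$
*The same holds with $b$ and $c$ exchanged, and we then write $P'$ for $P$.*

*Proof.* Up to a common multiple of $b_i$,
$$\partial_{b_i}V=\sum_jc_jH'(b_ic_j).\tag{6}$$
Expand $H'$, apply Lemma C.2 to $R$ with $k=4$, and note that $\Pi_b$ annihilates $\mathbf 1$ and $b$. This gives everything except the bound on $\alpha=\alpha_2$.

Since $\alpha$ is odd and symmetric, it takes opposite values at $(b^\downarrow,c^\downarrow)$ and $((-b)^\downarrow,(-c)^\downarrow)$. Join these pairs by normalized linear interpolation.

Similarly ordered centered vectors have nonnegative inner product, by Chebyshev's sum inequality. So the norms before normalization lie in $[1/\sqrt2,1]$, and the path has length $O(A)$. The same inequality, applied to entries $2,\dots,n-1$, shows that these entries keep at least half their squared mass, up to $O(1/n)$. The path is therefore admissible.

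By Lemma C.2 with $k=2$, applied in each vector, the spherical gradient of $\alpha$ along the path has norm $\prec n^{-1/2}(n^{-1/2}+\beta^2+\gamma^2)$. Integrating gives the bound. ∎

### D.2 Stage 1: the skewnesses align

Suppose that no entry has moved by more than $n^{-3/4}$. By Definition A.3, we have $A\prec n^{-1/4}$, so $\alpha\prec n^{-5/4}$. Both vectors also satisfy
$$p_3\prec n^{-3/4},\qquad p_4=\frac{3+O_\prec(n^{-1/4})}n,\qquad p_5\prec n^{-7/4}.$$
We use the identities
$$\dot\mu=3\langle b^2,\dot b\rangle,\qquad|\Pi_bb^2|^2=p_4-\frac1n-p_3^2,\qquad\langle\Pi_bb^2,b^3\rangle=p_5-\frac{p_3}n-p_3p_4 .$$
With (5), they give
$$n\dot\mu=9\mu'+O_\prec\big(n^{-1/4}(|\mu'|+1/n)\big),$$
and symmetrically for $\mu'$.

Put $Y_\pm=\mu\pm\mu'$. Initially $Y_+\ge1/(nL)$ and $Y_\pm\prec1/n$. While $Y_+\ge1/(2nL)$ and $|Y_-|\le n^{0.1}Y_+$,
$$n\dot Y_+=(9+o(1))Y_+,\qquad n\dot Y_-=-9Y_-+o(Y_+).$$
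So these conditions persist, and $|Y_-|\le|Y_-(0)|+o(Y_+)$. At some time $t_1\le nL$ we reach $Y_+=n^{-0.8}$. Then $\mu$ and $\mu'$ both equal $(\frac12+o(1))n^{-0.8}$.

Up to that time, each entry has speed $\prec(Y_++1/n)/n$, and hence total displacement $\prec n^{-0.8}$. This justifies the initial supposition.

### D.3 Stage 2: one coordinate separates

**Lemma D.3.** *Suppose that on an interval starting at $t_1$, we have $|b|_\infty\le\theta$ and*
$$\dot b=P\,\Pi_b(b^2+w),\qquad P>0,\qquad|w_i|\le n^{-1/50}(b_i^2+1/n).$$
*Then on this interval:*

1. *$\beta>0$, and $|b_i|\le L^3/\sqrt n$ for $i\ge2$.*
2. *$\mu=\beta^3+o(n^{-1/2})$ and $p_4(b)=\beta^4+(3+o(1))/n$.*
3. *$\dot\mu\asymp P\,p_4(b)$ and $\int P\,dt\lesssim\sqrt n$.*
4. *If $\beta\ge L/\sqrt n$, then $\mu\gtrsim(nL)^{-1/2}$.*

*The same holds for $c$.*

*Proof.* Let $g=\sqrt n\,b(t_1)$. Define a vector $y$, with mean $\bar y$ and centered norm $\ell=|y-\bar y\mathbf 1|$, by
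$$y(t_1)=g,\qquad \dot y_i=\frac P\ell\,(y_i^2+\ell^2w_i).$$
The vector $(y-\bar y\mathbf 1)/\ell$ solves the same equation as $b$, so it equals $b$.

Assume that $|\bar y|\le1$ and $\sqrt n/2\le\ell\le2\sqrt n$. In the time variable $\tau=\int_{t_1}^tP/\ell$, the angle $\varphi_i=\arctan y_i$ satisfies
$$\frac{d\varphi_i}{d\tau}=\sin^2\varphi_i+O(n^{-1/50}).$$
By Grönwall's inequality, for $\tau\le1$ it stays within $O(n^{-1/50})$ of the unperturbed solution, whose tangent is $g_i/(1-\tau g_i)$. For $i=1$, that solution crosses $\pi/2$ at $\tau=1/g_1$ with unit speed. Since $y_1$ is finite,
$$\tau\le1/g_1+O(n^{-1/50}).$$

By Definition A.3 and Stage 1, $g_1-g_i\ge1/(2L)$ for $i\ge2$. For these $i$ it follows that
$$y_i=\frac{g_i}{1-\tau g_i}+O_\prec(n^{-1/50})=O(L^2).$$
All but $n^{0.8}$ indices have $g_i\le g_1/2$, and then $|y_i-g_i|\le3\tau g_i^2+o(1)$. As $\tau=o(1)$, the first four empirical moments of $y_2,\dots,y_n$ are Gaussian up to $o(1)$.

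Also $g_1-o(1)\le y_1\le1+2\theta\sqrt n$. Hence $\bar y=o(1)$ and $\ell=(1+o(1))\sqrt n$. This closes the continuity argument and proves items 1 and 2, as well as the bound on $\int P$.

Item 2 gives $|\Pi_bb^2|^2\ge p_4(b)/2$, while $|w|^2=o(p_4(b))$. So $\dot\mu\asymp Pp_4(b)$. In particular $d\mu/d\tau\gtrsim n^{-1/2}$. Since $\beta\ge L/\sqrt n$ forces $\tau\ge1/(2g_1)$, item 4 follows. ∎

By (5), the equation assumed in Lemma D.3 holds at simple pairs whenever
$$P\ge n^{1/40}\chi\,(\beta+n^{-1/2}).\tag{7}$$

First run the flow until $\max(\beta,\gamma)=L/\sqrt n$. While the pair is simple and $\mu,\mu'\ge n^{-0.8}/3$, we have $\alpha\prec1/n$. So $P\asymp\mu'$, $P'\asymp\mu$, and (7) holds for both vectors. Lemma D.3 shows that the pair stays simple and that
$$\dot\mu\asymp\mu'/n,\qquad\dot\mu'\asymp\mu/n .$$
Thus $\mu^2$ and $\mu'^2$ increase at comparable rates, so $\mu\asymp\mu'$. Both grow exponentially at a rate of order $1/n$, so this part lasts $O(nL)$. At its end, $\mu,\mu'\gtrsim(nL)^{-1/2}$ by item 4.

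Next run until the time $t_2$ at which $\max(\beta,\gamma)=\theta$. Assume that the pair is simple and that $\mu,\mu'\ge n^{-1/2}/L$. Since $\mu'=\gamma^3+O_\prec(n^{-1/2})$, we get
$$\alpha\prec n^{-1/2}\theta^2,\qquad P\asymp\mu',\qquad\chi\prec P,\tag{8}$$
and similarly for $c$. So (7) holds for both vectors. By Lemma D.3 the pair stays simple, $\mu$ and $\mu'$ keep increasing, and the duration is $O(nL)$.

By symmetry, assume that $\beta(t_2)=\theta$.

### D.4 Stages 3 and 4: both coordinates grow

For now, assume that $|b_i|\le L^4/\sqrt n$ for $i\ge2$ in both stages, and the same for $c$ in Stage 4. We verify this at the end.

Stage 3 runs from $t_2$ until the time $t_3$ at which $\gamma=\theta$. While $\beta\ge\theta/2$, we have $P'\asymp\beta^3$. So (7) holds for $c$, and Lemma D.3 continues to apply to $c$. Using $p_4(c)\ge\mu'^2$, we get $\dot\mu'\gtrsim\theta^3\mu'^2$. Hence
$$t_3-t_2\lesssim\frac{\sqrt n}{\theta^3}=n^{0.65},\qquad\int_{t_2}^{t_3}\mu'\,dt\lesssim\frac L{\theta^3}\prec n^{0.15}.\tag{9}$$
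Whenever $\theta/2\le\beta\le\theta$, the estimates (8) still hold for $b$, and (5) gives $\dot\beta=(1+o(1))P\beta^2>0$. So $\beta$ stays above $\theta/2$.

Stage 4 runs from $t_3$ until $2-\beta^2-\gamma^2=r_0^2$. At simple pairs, the vector (6) is within $O_\prec(n^{-1/2})$ of $\gamma H'(\beta\gamma)e_1$ in Euclidean norm. Lemma C.2 gives $|\Pi_b\nabla_bR|\prec n^{-1/2}$. Therefore
$$\dot\beta=(1-\beta^2)\,\gamma H'(\beta\gamma)+O_\prec(n^{-1/2}),$$
and symmetrically for $\gamma$.

Now $H'(x)\ge x^2$ on $[0,1)$. So while $\beta,\gamma\ge\theta/2$, we have $\dot\beta\gtrsim r_0^2\theta^5\ge n^{-0.26}$ whenever $1-\beta^2\ge r_0^2/2$, and likewise for $\gamma$. The lower bounds persist, and the stage ends within time $n^{0.3}$.

It remains to control the other entries. By (4), for distinct $i,j\ge2$,
$$\frac d{dt}(b_i-b_j)=\big(J_\eta[i,j]-\langle b,\nabla_bJ_\eta\rangle\big)(b_i-b_j)+O(e^{-n^{0.8}}).$$
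The rates in parentheses are $\prec1$ by Lemma C.2. For distinct $i,j,k\ge2$, formula (6) and the bound on $R$ give
$$J_\eta[i,j,k]=\tfrac32\mu'+O_\prec(n^{-1/2}).$$
So the rates of any two pairs differ by $O_\prec(n^{-1/2}|\mu'|+1/n)$. By (9) and the length of Stage 4, this difference has integral $o(1)$ over the two stages.

The two stages last $O(n^{0.65})$ in total. There is thus a common factor $\Theta(t)>0$ with
$$(b_i-b_j)(t)=(1+o(1))\,\Theta(t)\,(b_i-b_j)(t_2)+O(e^{-n^{0.7}}).$$
The sum $\sum_{i,j\ge2}(b_i-b_j)^2$ is always at most $2n$, and equals $(2-o(1))n$ at $t_2$. Hence $\Theta\le1+o(1)$. The mean of $b_2,\dots,b_n$ is $O(1/n)$, so $|b_i|\le3L^3/\sqrt n$ throughout.

The same argument, started at $t_3$, applies to $c$. This proves Proposition D.1. ∎

## E Exact capture

Near the ρ-set, the smoothing of Appendix C is no longer available. We use convolution instead. Write $q=q_1$. Subscripts $1$ and $0$ on expectations, variances and covariances denote conditioning on $z(1)=1$ and on $z(1)\ne1$.

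**Lemma E.1.** *Let $b,c\in W$ be within $1/100$ of $q$, let $p,p'\in W$, and choose any $\xi_z\in\partial N(b-zc)$. Then*
$$\operatorname{Var}_0\langle\xi_z,p-zp'\rangle\lesssim\frac{L^6(|p|+|p'|)^2}n .$$

*Proof.* Normalize $|p|+|p'|=1$. Put $v=b-zc$ and $w=p-zp'$. Up to a constant factor,
$$\langle\xi_z,w\rangle=\mathbb E\big[\langle w,s\rangle\operatorname{sign}\langle v,s\rangle\big],$$
where the sign may take any value in $[-1,1]$ at a tie.

If $z(1)\ne1$, then $v_1\ge1/2$. At least $n/2$ indices $k$ have $|v_k|\le3/\sqrt n$. Exchange $s_1$ with $s_k$ for a random such $k$. This preserves the law of $s$, and changes $\langle v,s\rangle$ by $v_1(s_k-s_1)+O(L/\sqrt n)$. Lemma A.1(2) then gives
$$\Pr\big(|\langle v,s\rangle|\le L/\sqrt n\big)\lesssim L/\sqrt n .$$
By (F3), at a cost of $O(L^3/\sqrt n)$ for each such $z$, we may replace $\operatorname{sign}(t)$ by
$$\mathbb E\operatorname{sign}(t+Z/\sqrt n)=\frac2\pi\int_0^\infty\sin(\omega t)\,e^{-\omega^2/2n}\,\frac{d\omega}\omega .$$

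Consider $T_\omega(z)=\mathbb E[\langle w,s\rangle\sin(\omega\langle v,s\rangle)]$ on all of $G$. With $s=xa$ and $y=x^{-1}z$,
$$\langle v,s\rangle=\langle b,xa\rangle-\langle c,y^{-1}a\rangle,$$
and similarly for $w$. By the addition formula, $T_\omega$ is a sum of four convolutions. Each contains exactly one sine and one linear factor. By (F3), the product of the two $L^2$ norms in each is $\lesssim L^2\min(\omega,1)$.

In each convolution, one of the two functions is a plain sine or cosine. Some two entries of $a$ differ by $O(L/n)$. Exchanging them reverses the sign of the permutation, and changes that function by $O(\omega Ln^{-3/2})$ on average. This bounds its correlation with the sign character. By (F4),
$$\sqrt{\operatorname{Var}T_\omega}\lesssim L^2\big(\min(\omega,1)\,n^{-1/2}+\omega n^{-3/2}\big).$$
Integrating against $e^{-\omega^2/2n}\,d\omega/\omega$ gives $O(L^3/\sqrt n)$. Conditioning on $z(1)\ne1$ at most doubles the variance. ∎

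Let $b',c'$ be the components of $b,c$ orthogonal to $q$, and put $r^2=|b'|^2+|c'|^2$.

**Proposition E.2.** *Along (3), if $b_1,c_1>0$ and $0<r\le2r_0$, then $\frac d{dt}r^2\le-5r$.*

*Proof.* Put $v_z=b-zc$, $w_z=\Pi_bb'-z\Pi_cc'$ and $D=\langle\xi_z,w_z\rangle$. Abbreviate $N(v_z)$ to $N$. By (3),
$$\frac d{dt}r^2=8n\operatorname{Cov}(N,D)+O(re^{-n}).$$
The law of total covariance gives
$$n\operatorname{Cov}(N,D)=\big(1-\tfrac1n\big)(\mathbb E_1N-\mathbb E_0N)(\mathbb E_1D-\mathbb E_0D)+\operatorname{Cov}_1(N,D)+(n-1)\operatorname{Cov}_0(N,D).$$

Suppose first that $z(1)=1$. Both $v_z$ and $w_z$ equal $b'-zc'+O(r^2)$. Since $\langle\xi_z,v_z\rangle=N$, we get $D=N+O(r^2)$. Moreover $\mathbb E_1|b'-zc'|^2=r^2$ and $|b'-zc'|\le\sqrt2\,r$, so $\mathbb E_1|b'-zc'|\ge r/\sqrt2$. Lemma A.2 gives
$$\mathbb E_1D\ge r/2,\qquad\mathbb E_1N=O(r),\qquad\operatorname{Cov}_1(N,D)=O(r^2).$$

Now suppose that $z(1)\ne1$. By Lemma A.2, $N=\sqrt2+o(1)$ and $D=\langle v_z,w_z\rangle/|v_z|+o(r)$. The quantity
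$$\langle v_z,w_z\rangle=-\langle b,z\Pi_cc'\rangle-\langle\Pi_bb',zc\rangle$$
has root mean square $O(r/\sqrt n)$. Hence $\mathbb E_0D=o(r)$.

Lemma E.1 gives $\operatorname{Var}_0D\lesssim L^6r^2/n$. The function $N(q-zq)$ is constant on $\{z(1)\ne1\}$. Integrating the lemma along the segment from $(q,q)$ to $(b,c)$ therefore gives $\operatorname{Var}_0N\lesssim L^6r^2/n$ too. Thus
$$(n-1)\operatorname{Cov}_0(N,D)\lesssim L^6r^2=o(r).$$
Altogether, $\frac d{dt}r^2\le-(4\sqrt2-o(1))r$. ∎

## F Proofs of the main results

*Proof of Theorem 4.1.* By Markov's inequality, a $1-o(1)$ fraction of the neurons are good with probability $1-o(1)$. Work on the events of Lemmas A.1 and B.1. All later arguments are deterministic, so they apply to every good neuron at once.

Take a good neuron, relabeled to have type $(+,1,1)$. By Proposition D.1, it reaches $r\le r_0$ with $b_1,c_1>0$ in rescaled time $O(nL)$. By Proposition E.2, $r$ then reaches zero within time $r_0$ and can never increase again. So $b=c=q_1$ from then on. In the original time variable, this takes $O(\lambda|G|n^2L)$.

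At $(b,c)=\sigma(q_i,q_j)$,
$$N(b-zc)=N(q_1-q_2)\,1_{z(j)\ne i},\qquad b^\top\rho(z)c=\tfrac n{n-1}\big(1_{z(j)=i}-\tfrac1n\big).$$
Equation (2) now gives the stated unembedding, with
$$\kappa=\frac{(1-1/n)\,N(q_1-q_2)}{\sqrt{2\pi}}=\pi^{-1/2}+o(1).$$
∎

*Proof of Corollary 4.2.* The set $\mathcal G$ is invariant under separate permutations of $b$ and $c$ and under joint negation. So each neuron, independently, is good and has a given type with probability $(1-o(1))/(2n^2)$. Item 2 follows from Chernoff's bound.

For item 3, the expected number of pairs missed by the good neurons is $(e^{-\vartheta}+o(1))n^2$. Resampling one neuron changes this number by at most one, so its variance is $O(m)$. The remaining neurons can cover only $o(n^2)$ pairs.

For item 1, a union bound shows that every type $(+,i,j)$ occurs among the good neurons. Up to a positive factor and a term independent of $z$, their combined logit is
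$$-\sum_{k\text{ good}}1_{z(j_k)=i_k}\operatorname{ReLU}\big[\sigma_k(a_{x^{-1}(i_k)}-a_{y(j_k)})\big]+O(mne^{-n}).$$
As in the correctness argument of Wu et al. for the standard irrep, every term of the sum vanishes at $z=xy$.

If $z\ne xy$, the numbers $a_{x^{-1}z(j)}-a_{y(j)}$ sum to zero over $j$ and are not all zero. By Lemma A.1, one of them is at least $n^{-3}$. The neuron of type $(+,z(j),j)$ then lowers the logit of $z$ by at least $n^{-3}$, which exceeds the error term. ∎
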